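\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\Z{\mathbb{Z}}
\def\bE{{\bf E}}
\def\bQ{{\bf Q}}
\def\one{{\bf 1}}
\def\cI{{\cal I}}
\def\cZ{{\cal Z}}
\def\tc{t_{\rm c}}
\def\thc{\theta_{\rm c}}
\def\xL{x_{\rm L}}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Marcenko--Pastur Critical Exponents\\ for One-Flavor Chiral Band Matrices\\ above Four Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three-parametric Marcenko--Pastur (MP) density of square matrices reaches the origin at a critical time, and this transition has been proposed as a mean-field theory of chiral symmetry breaking. We prove that it gives the exact critical exponents of a system with short-range interactions. The system is the chiral Gaussian ensemble with a source and one dynamical flavor on $\Z^d$, with $N$ orbitals per site and variance profile $(1-W^2\Delta)^{-1}$. We assume $d\geq5$, $W\geq1$, and that $NW^2$ is large but fixed. Up to and including a shifted critical time $\tc$, the chiral condensate satisfies the cubic MP equation with a relative error $O(1/NW^2)$, uniformly near the critical point. At $\tc$ it is of order $m^{1/3}$ in the quark mass $m$. After $\tc$ the continuous chiral symmetry is spontaneously broken, and the condensate lies between two constant multiples of $(t-\tc)^{1/2}$. Before $\tc$ the limiting distribution of zeros of the averaged characteristic polynomial has a gap of order $(\tc-t)^3$, whose amplitude tends to the MP value as $NW^2\to\infty$.
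\end{abstract}

\section{Introduction and Main Results}

\subsection{The chiral transition of the MP density}

Let $a>0$, and let $K=\sqrt a\,I+B(t)$ be an $N\times N$ matrix, where the entries of $B(t)$ are independent complex Brownian motions with variance $t/N$. As $N\to\infty$, the eigenvalue distribution of $K^\dagger K$ tends to the three-parametric MP density $\rho(x;1,t,a)$ with rectangularity one \cite{BNW14,EK20}. Put
\[
\Sigma=\int\frac{m}{m^2+x}\,\rho(x;1,t,a)\,dx,\qquad U=m+t\Sigma,\qquad m>0.
\]
The algebraic equation for the Green's function says that $U$ is the unique positive solution of
\begin{equation}
m=U\Big(1-\frac{t}{a+U^2}\Big).
\label{eq:MP}
\end{equation}

Endo and Katori \cite{EK20} gave an explicit formula for the density and determined its behavior near the critical time $t=a$. Among their results are the following. The left edge of the support satisfies
\begin{equation}
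\xL\simeq\frac{4}{27a^2}(a-t)^3\qquad\mbox{as }t\nearrow a.
\label{eq:EKedge}
\end{equation}
At $t=a$ the density diverges at the origin as $x^{-1/3}$. For $t>a$ it diverges as $x^{-1/2}$, with an amplitude which vanishes as $(t-a)^{1/2}$.

In the random matrix model of quantum chromodynamics (QCD) due to Jackson and Verbaarschot \cite{JV96}, $m$ is the quark mass, $\sqrt a$ is proportional to the temperature, and $\Sigma$ is the chiral condensate. The last two statements then give the exponents $\delta=3$ and $\beta=1/2$. Endo and Katori proposed their system as a mean-field model of chiral symmetry breaking, and raised the question of the universality of its critical phenomena.

This model has no spatial structure, and its limit $N\to\infty$ removes the fluctuations of the order parameter before the critical point is approached. A mean-field theory should do more than describe such a limit. Above four dimensions it should give the exact exponents of a short-range system with finitely many degrees of freedom per site. We prove this for the following extension of the model.

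\subsection{Extension to $d$ dimensions}

Let $\Lambda=(\Z/L\Z)^d$ with $L\geq4$ even, and let $\Delta$ be the nearest-neighbor Laplacian on $\Lambda$. Fix an integer $N\geq1$ and a real number $W\geq1$, and put
\[
S=(1-W^2\Delta)^{-1},\qquad \eps=\frac1{NW^2},\qquad n=N|\Lambda|.
\]
The entries of $S$ are positive and decay exponentially, and its row sums equal one. This is a standard profile for random band matrices \cite{DPS02,Shc14}. We consider the $n\times n$ matrix
\[
K=\sqrt a\,I+B(t),\qquad \bE\,|B_{(x,\alpha),(y,\alpha')}(t)|^2=\frac tN S_{xy},
\]
indexed by $\Lambda\times\{1,\dots,N\}$, where the entries of $B(t)$ are independent complex Brownian motions started at zero. Throughout the paper $a/2\leq t\leq2a$.

The partition function with one dynamical flavor is
\[
P_L(m)=\bE\det\begin{pmatrix}m&K\\-K^\dagger&m\end{pmatrix}=\bE\det(m^2+K^\dagger K),
\]
and the {\it chiral condensate} is
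\[
\Sigma_L(m;t)=\frac1{2n}\frac{\partial}{\partial m}\log P_L(m).
\]
Equivalently, $\Sigma_L$ is the mean of $n^{-1}{\rm tr}\,[m(m^2+K^\dagger K)^{-1}]$ in the ensemble weighted by the determinant.

As explained in Section \ref{sec:spin}, the zeros of the averaged characteristic polynomial $x\mapsto\bE\det(x-K^\dagger K)$ are nonnegative. Their empirical distribution converges to a probability measure $\rho_t$ as $L\to\infty$ with $N$ and $W$ fixed. Hence
\begin{equation}
\Sigma(m;t):=\lim_{L\to\infty}\Sigma_L(m;t)=\int\frac{m}{m^2+x}\,\rho_t(dx).
\label{eq:Sigma}
\end{equation}
The measure $\rho_t$ describes the Lee--Yang zeros of the model and takes over the role of the MP density. It should be distinguished from the eigenvalue distribution of $K^\dagger K$. Chiral symmetry is {\it spontaneously broken} if $\Sigma(0+;t)>0$.

\subsection{Main results}

The letter $c$ denotes positive constants which depend only on $d$ and may change from line to line. We write $f\asymp g$ if $c^{-1}g\leq f\leq cg$. As before, $U=m+t\Sigma(m;t)$.

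\begin{thm}
\label{thm:main}
Let $d\geq5$. There is $\eps_0=\eps_0(d)>0$ such that, if $\eps\leq\eps_0$, there is a critical time $\tc\in[a,(1+c\eps)a]$ with the following properties.
\begin{description}
\item{\rm (i)} For $a/2\leq t\leq\tc$ and all $m>0$,
\begin{equation}
(1-c\eps)\,U\Big(\frac{\tc}{a}-\frac{t}{a+U^2}\Big)\leq m\leq U\Big(\frac{\tc}{a}-\frac{t}{a+U^2}\Big).
\label{eq:eos}
\end{equation}
\item{\rm (ii)} For $\tc\leq t\leq2a$ and $0<m\leq\sqrt a$,
\[
U\asymp(t-\tc)^{1/2}+(am)^{1/3}.
\]
\end{description}
In particular, the critical exponents are $\gamma=1$, $\delta=3$ and $\beta=1/2$, in the sense that
\begin{align*}
\lim_{m\searrow0}\Sigma(m;t)/m&\asymp(\tc-t)^{-1}&&\mbox{for }a/2\leq t<\tc,\\
\Sigma(m;\tc)&\asymp a^{-2/3}m^{1/3}&&\mbox{as }m\searrow0,\\
\Sigma(0+;t)&\asymp a^{-1}(t-\tc)^{1/2}&&\mbox{for }\tc<t\leq2a.
\end{align*}
\end{thm}

\noindent{\bf Remark 1}\quad
With $\tc=a$ and $\eps=0$, (\ref{eq:eos}) is the MP equation (\ref{eq:MP}). The error in (\ref{eq:eos}) is relative, so the estimate remains informative arbitrarily close to the critical point at fixed $N$ and $W$. The theorem includes the case $N=1$ with $W$ large and the case $W=1$ with $N$ large.
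\vskip0.3cm

The next two propositions concern the measure $\rho_t$. Let $\xL(t)=\min{\rm supp}\,\rho_t$. The first is the counterpart of (\ref{eq:EKedge}).

\begin{prop}
\label{prop:edge}
Let $d\geq5$ and $\eps\leq\eps_0$.
\begin{description}
\item{\rm (i)} We have $\xL(t)=0$ for $\tc\leq t\leq2a$, while
\[
\xL(t)\geq(1-c\eps)\frac4{27a^2}(\tc-t)^3\qquad\mbox{for }a/2\leq t<\tc.
\]
\item{\rm (ii)} For every $\eta>0$ there is $\eps_1=\eps_1(d,\eta)>0$ such that
\[
\xL(t)\leq(1+\eta)\frac4{27a^2}(\tc-t)^3\qquad\mbox{if }\eps\leq\eps_1\mbox{ and }0<\tc-t\leq\eps_1a.
\]
\end{description}
\end{prop}

The singularities $x^{-1/3}$ and $x^{-1/2}$ of the MP density persist in integrated form.

\begin{prop}
\label{prop:density}
Let $d\geq5$ and $\eps\leq\eps_0$.
\begin{description}
\item{\rm (i)} At the critical time, $\rho_{\tc}([0,x])\asymp(x/a)^{2/3}$ for $0<x\leq a$.
\item{\rm (ii)} For $\tc<t\leq2a$,
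\[
\lim_{x\searrow0}\frac{\rho_t([0,x])}{\sqrt x}=\frac2\pi\Sigma(0+;t)\asymp\frac{(t-\tc)^{1/2}}{a}.
\]
\end{description}
\end{prop}

Finally, the MP density itself is recovered as $\eps\to0$. This is much easier than the preceding results.

\begin{prop}
\label{prop:MP}
For fixed $d\geq5$, $a>0$ and $t\in[a/2,2a]$, the measure $\rho_t$ converges weakly to $\rho(x;1,t,a)\,dx$ as $NW^2\to\infty$.
\end{prop}

\noindent{\bf Remark 2}\quad
Chiral long-range order has been proved for strongly coupled lattice gauge theory by Salmhofer and Seiler \cite{SS91}, and for four-fermion models by Goto and Koma \cite{GK22} and by Fabbri and Goller \cite{FG26}. Those results concern the existence of the broken phase, whereas ours concern the approach to the critical point.

We rewrite the model as a two-component ferromagnet. For one- and two-component $|\varphi|^4$ models above four dimensions, the exponent $\gamma=1$ goes back to Aizenman \cite{Aiz82} and Fr\"ohlich \cite{Fro82}; see \cite{BHH21} for the critical two-point function. Our proof of $\gamma=1$ is an adaptation of the skeleton inequalities of Brydges, Fr\"ohlich and Sokal \cite{BFS83}. The exponents $\beta=1/2$ and $\delta=3$ were obtained by Aizenman and Fern\'andez \cite{AF86} for Ising-type models, by methods specific to one-component spins. We do not know of an earlier proof of $\beta=1/2$ for a short-range ferromagnet with finitely many components and a continuous symmetry.

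The difficulty after $\tc$ is that the susceptibility of the Goldstone mode is infinite at $m=0$. We therefore avoid integrating in $m$, and compare the theory at mass $m$ directly with the massless theory. The additional error in this comparison is the product of the long-range order at mass zero and the susceptibility at mass $m$ (Lemma \ref{lem:key}). A free energy argument shows that this product cannot be small when $m$ is of order $(t-\tc)^{3/2}$. This gives the lower bound on the condensate.
\vskip0.3cm

Section \ref{sec:proofs} contains all proofs. Subsections \ref{sec:spin}--\ref{sec:compare} establish estimates in finite volume. Theorem \ref{thm:main} is deduced in Subsection \ref{sec:thm}, and the propositions in Subsections \ref{sec:edge} and \ref{sec:last}. Section \ref{sec:concl} discusses what remains open.

\section{Proofs of Theorem and Propositions}
\label{sec:proofs}

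\subsection{Reduction to a two-component ferromagnet}
\label{sec:spin}

Let $M_{ij}=\bE|K_{ij}|^2$, and expand $\det(m^2+K^\dagger K)$ in squared minors $|\det K_{IJ}|^2$. The cross term of two different bijections $I\to J$ contains some off-diagonal entry of $K$ exactly once, so it has mean zero. Thus
\begin{equation}
P_L(m)=\sum_{|I|=|J|}m^{2(n-|I|)}\,{\rm per}\,M_{IJ}.
\label{eq:per}
\end{equation}
This is a monomer--dimer partition function whose nonnegative edge weights sum to $a+t$ at each vertex. By the Heilmann--Lieb theorem \cite{HL72}, its zeros are purely imaginary and have modulus at most $2\sqrt{a+t}$. So the zeros of the averaged characteristic polynomial lie in $[0,4(a+t)]$.

Let $\phi$ be the centered circular complex Gaussian field on $\Lambda$ with $\bE\,\phi_x\bar\phi_y=tS_{xy}/N$. By Wick's formula, (\ref{eq:per}) equals $\bE\prod_x(a+|m+\phi_x|^2)^N$. Put
\[
\theta=\frac at\in[1/2,2],\qquad h=\frac m{\sqrt t},\qquad \psi_x=\frac{m+\phi_x}{\sqrt t}=X_x+iY_x,\qquad s_x=|\psi_x|^2,
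\]
and write $\psi_x\cdot\psi_y=X_xX_y+Y_xY_y$.

We need inhomogeneous versions of the resulting integral. An {\it environment} is a family $\xi=(\theta_x,N_x)_{x\in\Lambda}$ of real numbers with $\theta_x\geq\theta$ and $0\leq N_x\leq N$. Define
\begin{equation}
Z_h^\xi=\int\exp\Big\{-N\sum_x\big[\bar\psi_x(S^{-1}\psi)_x-2hX_x\big]\Big\}\prod_x(\theta_x+s_x)^{N_x}\,dX_x\,dY_x .
\label{eq:Z}
\end{equation}
Let $\av{\cdot}_h^\xi$ be the corresponding expectation and $\av{\cdot\,;\cdot}_h^\xi$ the covariance. Set
\begin{align*}
u_x^\xi&=\av{X_x}_h^\xi,& C_h^\xi(x,y)&=2N\av{Y_xY_y}_h^\xi,\\
\chi_h^\xi(x)&=\sum_yC_h^\xi(x,y),& n_h^\xi(x)&=\frac{N_x}N\Big\langle\frac1{\theta_x+s_x}\Big\rangle_h^\xi.
\end{align*}
In the homogeneous environment $\theta_x\equiv\theta$, $N_x\equiv N$, we omit $\xi$, and we omit $x$ from one-point functions. Then $P_L(m)$ is a constant multiple of $e^{-nh^2}Z_h$, and hence
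\begin{equation}
m+t\Sigma_L=\sqrt t\,u.
\label{eq:dictionary}
\end{equation}
Integration by parts gives
\begin{equation}
u-h=\Big\langle\frac{X_0}{\theta+s_0}\Big\rangle_h\leq1,\qquad
\av{s_0}_h\leq\frac1N+\Big\langle\frac{s_0}{\theta+s_0}\Big\rangle_h+hu\leq2+hu.
\label{eq:apriori}
\end{equation}

If $N_z\geq1$, let $\xi^z$ be obtained from $\xi$ by lowering $N_z$ by one. Directly from (\ref{eq:Z}),
\begin{equation}
Z_h^\xi=Z_h^{\xi^z}\big(\theta_z+\av{s_z}_h^{\xi^z}\big),\qquad
n_h^\xi(z)=\frac{N_z}{N}\,\frac1{\theta_z+\av{s_z}_h^{\xi^z}}.
\label{eq:cavity}
\end{equation}

Until Subsection \ref{sec:edge} we take $h\geq0$. We use three classical facts.

\vskip0.2cm
\noindent{\it Ginibre's inequalities} \cite{Gin70}.
Consider a two-component ferromagnet with rotation-invariant single-site weights and a nonnegative field along $X$. Any two of the functions $X_x$, $\psi_x\cdot\psi_y$ and $f(s_x)$, with $f$ nondecreasing, have nonnegative covariance. The first two have nonnegative means.

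It follows that $u_x^\xi$, $\av{s_x}_h^\xi$ and $C_0^\xi(x,y)=N\av{\psi_x\cdot\psi_y}_0^\xi$ are nonincreasing in each $\theta_z$ and nondecreasing in each $N_z$. The means of all three types of functions are nondecreasing in $h$. Moreover, if $0\leq f'\leq b$, then $bs-f(s)$ is also nondecreasing. So any of these covariances with $f(s_x)$ is at most $b$ times the covariance with $s_x$. We call this the {\it slope bound}.

\vskip0.2cm
\noindent{\it Negative correlation of the components} \cite{Mon75,Dun76}.
We have $\av{Y_xY_y;X_z}_h^\xi\leq0$, and therefore
\begin{equation}
C_h^\xi(x,y)\leq C_0^\xi(x,y)\leq C_0(x,y).
\label{eq:dom}
\end{equation}
Here is the proof for our weights. Given $|X|$ and $|Y|$, the signs of $X$ and of $Y$ form two independent Ising ferromagnets. The logarithm of the density of $(|X|,-|Y|)$ has nonnegative mixed second derivatives. For two $X$ variables or two $Y$ variables this follows from the Griffiths inequalities. For $|X_x|$ and $-|Y_x|$ it follows from the concavity of $\log(\theta_x+s)$. By the Griffiths inequalities again, the conditional mean of $X_z$ increases with $|X|$, and that of $Y_xY_y$ increases with $|Y|$. The FKG inequality gives the claim.

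\vskip0.2cm
\noindent{\it The infrared bound} \cite{FSS76}.
In the homogeneous environment, the Fourier transform of $C_h(0,\cdot)$ satisfies
\begin{equation}
0\leq\widehat C_h(p)\leq\frac1{2W^2\sum_{j=1}^d(1-\cos p_j)},\qquad p\neq0.
\label{eq:IR}
\end{equation}

\vskip0.2cm
We can now justify the limit (\ref{eq:Sigma}). Switch off the terms $\psi_x\cdot\psi_y$ in (\ref{eq:Z}) on the edges which turn a box into the torus. By Ginibre's inequalities and (\ref{eq:apriori}), this changes $\log Z_h$ by $O(L^{d-1})$. For boxes, $\log Z_h$ is superadditive under gluing. Thus $n^{-1}\log P_L(m)$ converges for every $m>0$. Since the zeros stay in a fixed compact interval, their empirical distribution converges.

\subsection{Random walk representation}
\label{sec:walk}

Let $(\omega_T)_{T\geq0}$ be the random walk on $\Lambda$ with generator $W^2\Delta$. We write $\bE_x$ for its expectation when $\omega_0=x$, and $\ell_T(y)$ for the time spent at $y$ up to $T$. Let $\xi_T$ be obtained from $\xi$ by replacing each $\theta_y$ by $\theta_y+\ell_T(y)/N$. Define
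\begin{equation}
\cZ_h^\xi(T)=e^{-T}\frac{Z_h^{\xi_T}}{Z_h^\xi}
=\exp\Big\{-\int_0^T\big(1-n_h^{\xi_{T'}}(\omega_{T'})\big)\,dT'\Big\}.
\label{eq:weight}
\end{equation}
For a functional $F_T$ of the path up to time $T$, put
\[
\cI_{x,h}^\xi[F_T]=\int_0^\infty\bE_x\big[\cZ_h^\xi(T)F_T\big]\,dT.
\]
The next lemma is the representation of Brydges, Fr\"ohlich and Spencer \cite{BFS82}. In the present model the walk simply increases the source at the sites it visits.

\begin{lem}
\label{lem:BFS}
For every polynomial $F$ in $X$ and $Y$,
\begin{align}
\av{Y_xF}_h^\xi&=\cI_{x,h}^\xi\Big[\Big\langle\frac1{2N}\frac{\partial F}{\partial Y_{\omega_T}}\Big\rangle_h^{\xi_T}\Big],
\label{eq:BFSY}\\
\av{X_xF}_h^\xi&=\cI_{x,h}^\xi\Big[\Big\langle\frac1{2N}\frac{\partial F}{\partial X_{\omega_T}}+hF\Big\rangle_h^{\xi_T}\Big].
\label{eq:BFSX}
\end{align}
\end{lem}

\begin{proof}
Let $f(x,\xi)=Z_h^\xi\av{X_xF}_h^\xi$. Integration by parts in $X_x$ gives
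\[
\Big(1-W^2\Delta-\frac1N\frac{\partial}{\partial\theta_x}\Big)f(x,\xi)
=Z_h^\xi\Big\langle\frac1{2N}\frac{\partial F}{\partial X_x}+hF\Big\rangle_h^\xi .
\]
The operator $W^2\Delta+N^{-1}\partial/\partial\theta_x$ is the generator of $(\omega_T,\xi_T)$, and $f$ grows at most polynomially in the $\theta_y$. Integrating the derivative of $e^{-T}\bE_xf(\omega_T,\xi_T)$ over $T\geq0$ gives (\ref{eq:BFSX}). The proof of (\ref{eq:BFSY}) is the same.
\end{proof}

In particular,
\begin{gather}
C_h^\xi(x,y)=\cI_{x,h}^\xi[\one(\omega_T=y)]\geq0,\qquad u_x^\xi=h\chi_h^\xi(x),
\label{eq:ward}\\
\av{X_xX_y}_h^\xi-\av{Y_xY_y}_h^\xi=h\,\cI_{x,h}^\xi\big[u_y^{\xi_T}\big]\leq u^2 .
\label{eq:XX}
\end{gather}
Hence $1\leq\chi_h^\xi(x)\leq\chi_h$. The Markov property gives, for a bounded function $g$,
\begin{equation}
\cI_{x,h}^\xi\Big[\one(\omega_T=y)\int_0^Tg(\omega_{T'},\xi_{T'})\,dT'\Big]
=\cI_{x,h}^\xi\big[g(\omega_T,\xi_T)\,C_h^{\xi_T}(\omega_T,y)\big].
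\label{eq:markov}
\end{equation}
By (\ref{eq:weight}), the ratio $\cZ_h^\xi(T)/\cZ_0^\xi(T)$ has logarithmic derivative $(n_h^{\xi_T}-n_0^{\xi_T})(\omega_T)$. Integrating its derivative and using the Markov property in the same way, we obtain
\begin{equation}
C_0^\xi(x,y)-C_h^\xi(x,y)
=\cI_{x,h}^\xi\big[(n_0^{\xi_T}-n_h^{\xi_T})(\omega_T)\,C_0^{\xi_T}(\omega_T,y)\big].
\label{eq:duhamel}
\end{equation}

All error terms will be expressed through
\[
q=\frac{\chi_0}{N|\Lambda|}=\frac1{|\Lambda|}\sum_y\av{\psi_0\cdot\psi_y}_0,\qquad \kappa_h=\eps+q\chi_h .
\]
The number $q$ measures long-range order at zero mass. Monotonicity in $h$ and (\ref{eq:XX}) show that
\begin{equation}
q\leq u^2+\frac{\chi_h}{N|\Lambda|}\qquad\mbox{for every }h>0.
\label{eq:LRO}
\end{equation}
To measure how inhomogeneous an environment looks from the site $z$, put
\[
D_z(\xi)=\theta_z-\theta+\sum_xC_0(z,x)\Big(\theta_x-\theta+\frac{N-N_x}{N}\Big).
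\]
With $k(x,z)=C_0(x,z)+\one(x=z)$, we have
\begin{equation}
D_z(\xi_T)=D_z(\xi)+\frac1N\int_0^Tk(\omega_{T'},z)\,dT'.
\label{eq:DT}
\end{equation}
Finally, let $\bQ_h=\chi_h^{-1}\cI_{0,h}$. This is a probability measure on finite paths started in the homogeneous environment.

\begin{lem}
\label{lem:basic}
Let $d\geq5$. For every $h\geq0$, every environment $\xi$ and all sites $x,z$,
\begin{gather}
\chi_h^\xi(z)\geq\big(1-4D_z(\xi)\big)\chi_h,
\label{eq:deplete}\\
\av{s_x;s_z}_0^\xi\leq N^{-2}C_0(x,z)^2,
\label{eq:ss}\\
\frac1NC_0(z,z)+\frac1N\sum_yC_h^\xi(z,y)k(y,z)\leq c\kappa_h,
\label{eq:bubble}\\
\bQ_h\big[D_{\omega_T}(\xi_T)\big]\leq c\kappa_h.
\label{eq:QD}
\end{gather}
\end{lem}

\begin{proof}
Take $F=s_x$ in (\ref{eq:BFSX}), with the walk started at $z$. Since $\av{s_x}_h^{\xi_T}\leq\av{s_x}_h^\xi$ and $u_x^{\xi_T}\leq u$, we get
\[
\av{X_z;s_x}_h^\xi\leq N^{-1}uC_0(z,x).
\]
The functions $-1/(\theta_x+s)$ and $\log(\theta_x+s)$ have slopes at most $4$ and $2$. The slope bound gives
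\[
-\frac{\partial u_z^\xi}{\partial\theta_x}\leq4uC_0(z,x),\qquad
\frac{\partial u_z^\xi}{\partial N_x}\leq\frac2NuC_0(z,x).
\]
Integrate along the segment from the homogeneous environment to $\xi$, and divide by $h$. This proves (\ref{eq:deplete}) for $h>0$, and by continuity for $h=0$.

At $h=0$, the choice $F=Y_zs_x$ in (\ref{eq:BFSY}) similarly gives $\av{Y_z^2;s_x}_0^\xi\leq C_0(x,z)^2/(2N^2)$. Rotation invariance gives (\ref{eq:ss}).

Write $C_0(z,y)=Nq+R(y)$, where $R$ contains the nonzero Fourier modes. Since $d\geq5$, (\ref{eq:IR}) and Parseval's identity give
\begin{equation}
R(z)\leq cW^{-2},\qquad\sum_yR(y)^2\leq cW^{-4},
\label{eq:R}
\end{equation}
uniformly in $L$. Thus $C_h^\xi(z,z)\leq C_0(z,z)\leq cN\kappa_h$. Split the remaining sum according to whether $R(y)\leq Nq$ or not. By (\ref{eq:dom}),
\[
\sum_yC_h^\xi(z,y)C_0(y,z)\leq2Nq\,\chi_h^\xi(z)+4\sum_yR(y)^2\leq cN\kappa_h .
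\]
This proves (\ref{eq:bubble}). Lastly, by (\ref{eq:DT}) and (\ref{eq:markov}), the left side of (\ref{eq:QD}) equals
\[
\bQ_h\Big[\frac1N\sum_yC_h^{\xi_T}(\omega_T,y)\,k(\omega_T,y)\Big],
\]
and (\ref{eq:bubble}) applies.
\end{proof}

\subsection{Comparing the massive and massless theories}
\label{sec:compare}

Put
\[
r_h=\frac1{\chi_h},\qquad \Gamma=\frac1\theta-\frac1{\theta+u^2}=\frac{u^2}{\theta(\theta+u^2)}.
\]
Here $u$ is evaluated at the field $h$, so that $r_h=h/u$ for $h>0$. The following estimate holds in both phases.

\begin{lem}
\label{lem:key}
Let $d\geq5$ and $h>0$. If $N_z=N$, then
\[
\max\big\{0,\,1-c\kappa_h-cD_z(\xi)\big\}\,\Gamma\leq n_0^\xi(z)-n_h^\xi(z)\leq\Gamma.
\]
\end{lem}

\begin{proof}
For an arbitrary environment put $v_z^\xi=\av{s_z}_h^\xi-\av{s_z}_0^\xi\geq0$. By (\ref{eq:XX}),
\begin{equation}
v_z^\xi=h\,\cI_{z,h}^\xi\big[u_z^{\xi_T}\big]-\frac1N\big(C_0^\xi-C_h^\xi\big)(z,z).
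\label{eq:v}
\end{equation}
So $v_z^\xi\leq u^2$, by (\ref{eq:XX}) and (\ref{eq:dom}). The slope bound, applied to the derivative in $h$, then gives
\[
0\leq n_0^\xi(z)-n_h^\xi(z)\leq4u^2
\]
for all environments and sites. Insert this in (\ref{eq:duhamel}). By (\ref{eq:dom}) and (\ref{eq:bubble}), the term subtracted in (\ref{eq:v}) is at most $c\kappa_hu^2$.

For the first term in (\ref{eq:v}), we use (\ref{eq:deplete}), (\ref{eq:DT}), (\ref{eq:markov}) and (\ref{eq:bubble}):
\begin{align*}
h\,\cI_{z,h}^\xi\big[u_z^{\xi_T}\big]
&\geq uh\,\cI_{z,h}^\xi\big[1-4D_z(\xi_T)\big]\\
&=uu_z^\xi\big(1-4D_z(\xi)\big)-\frac{4u}N\,\cI_{z,h}^\xi\big[k(\omega_T,z)\,u_{\omega_T}^{\xi_T}\big]\\
&\geq u^2\big(1-8D_z(\xi)-c\kappa_h\big).
\end{align*}
Therefore
\begin{equation}
u^2\big(1-8D_z(\xi)-c\kappa_h\big)\leq v_z^\xi\leq u^2.
\label{eq:vbounds}
\end{equation}

Now let $N_z=N$, and put $v=v_z^{\xi^z}$ and $y=\theta_z+\av{s_z}_0^{\xi^z}$. By (\ref{eq:bubble}),
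\begin{equation}
D_z(\xi^z)\leq D_z(\xi)+c\kappa_h,\qquad 0\leq y-\theta\leq D_z(\xi)+c\kappa_h .
\label{eq:y}
\end{equation}
By (\ref{eq:cavity}), $n_0^\xi(z)-n_h^\xi(z)=v/(y(y+v))$. This is at most $\Gamma$ and at least $\Gamma(v/u^2)(\theta/y)^2$. The lemma follows from (\ref{eq:y}) and from (\ref{eq:vbounds}) applied to $\xi^z$.
\end{proof}

\begin{lem}
\label{lem:finite}
Let $d\geq5$. Uniformly in $L$, $\theta\in[1/2,2]$ and $h\geq0$,
\begin{gather}
(1-c\kappa_h)\Gamma\leq r_h-r_0\leq\Gamma,
\label{eq:f1}\\
0\leq r_0-(1-\theta^{-1})\leq c\kappa_0,
\label{eq:f2}\\
0\leq\frac{\partial r_h}{\partial\theta}\leq\frac1{\theta^2},\qquad
\frac{\partial r_0}{\partial\theta}\geq\frac{1-c\kappa_0}{\theta^2}.
\label{eq:f3}
\end{gather}
\end{lem}

\begin{proof}
Put $A_h=\chi_h^{\xi_T}(\omega_T)/\chi_h\in[0,1]$. By (\ref{eq:deplete}), $A_h\geq1-4D_{\omega_T}(\xi_T)$. Summing (\ref{eq:duhamel}) over $y$ and dividing by $\chi_0\chi_h$ gives the identity
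\[
r_h-r_0=\bQ_h\big[(n_0^{\xi_T}-n_h^{\xi_T})(\omega_T)\,A_0\big].
\]
Lemma \ref{lem:key} and (\ref{eq:QD}) now prove (\ref{eq:f1}).

Since $\cZ_0(0)=1$ and $\cZ_0(T)\to0$, (\ref{eq:weight}) gives $r_0=\bQ_0[1-n_0^{\xi_T}(\omega_T)]$. When $N_z=N$, (\ref{eq:cavity}) and (\ref{eq:bubble}) give
\begin{equation}
0\leq\theta^{-1}-n_0^\xi(z)\leq c\big(D_z(\xi)+\kappa_0\big).
\label{eq:n0}
\end{equation}
Together with (\ref{eq:QD}), this proves (\ref{eq:f2}).

The first inequality in (\ref{eq:f3}) is Ginibre monotonicity. For the others, differentiate (\ref{eq:weight}) in $\theta$ and use (\ref{eq:markov}). We get $\partial r_h/\partial\theta=\bQ_h[g_h(\omega_T,\xi_T)A_h]$, where
\[
g_h(z,\xi)=\Big\langle\frac1{(\theta_z+s_z)^2}\Big\rangle_h^\xi
-N\sum_x\Big\langle\frac1{\theta_z+s_z};\frac1{\theta_x+s_x}\Big\rangle_h^\xi .
\]
The covariances are nonnegative, so $g_h\leq\theta^{-2}$. At $h=0$, the first term is at least $n_0^\xi(z)^2$. The subtracted term is at most $16N^{-1}\sum_xC_0(z,x)^2\leq c\kappa_0$, by the slope bound, (\ref{eq:ss}) and (\ref{eq:bubble}). Thus $g_0(z,\xi)\geq\theta^{-2}-c(D_z(\xi)+\kappa_0)$ by (\ref{eq:n0}), and (\ref{eq:QD}) completes the proof.
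\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:thm}

For $h>0$, the quantities $u$, $\chi_h$, $r_h$ and $\Gamma$ converge as $L\to\infty$. We denote their limits by the same symbols.

\vskip0.2cm
\noindent{\it The critical time and part} (i).
By (\ref{eq:f3}), the functions $r_0(\theta)\in(0,1]$ are nondecreasing and uniformly Lipschitz. Pass to a subsequence of $L$ along which they converge uniformly. On any compact interval where the limit is positive,
\[
\kappa_0=\eps+\frac{\chi_0^2}{N|\Lambda|}\longrightarrow\eps
\]
uniformly. By (\ref{eq:f2}), the limit is positive for $\theta>1$ and vanishes for $\theta^{-1}\geq1+c\eps$. Let $\thc$ be its largest zero, and put
\[
\tc=\frac a{\thc}\in[a,(1+c\eps)a],\qquad
\tau=\Big|\frac1{\thc}-\frac1\theta\Big|=\frac{|\tc-t|}a .
\]

Let $\theta>\thc$. Integrate (\ref{eq:f3}) over $[\theta',\theta]$ with $\theta'>\thc$, let $L\to\infty$, and then let $\theta'\searrow\thc$. This gives
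\begin{equation}
(1-c\eps)\tau\leq\lim_Lr_0(\theta)\leq\tau.
\label{eq:r0}
\end{equation}
Since $\kappa_h\leq\kappa_0$, adding (\ref{eq:f1}) yields, in the limit,
\begin{equation}
(1-c\eps)(\tau+\Gamma)\leq\frac hu\leq\tau+\Gamma.
\label{eq:eos2}
\end{equation}
By (\ref{eq:f3}), $h/u$ is continuous in $\theta$, so (\ref{eq:eos2}) also holds at $\thc$. In view of (\ref{eq:dictionary}), it is exactly (\ref{eq:eos}).

For $0<h\leq1$ we have $u\leq2$ by (\ref{eq:apriori}). So (\ref{eq:eos2}) gives a constant $c_1=c_1(d)>0$ such that
\begin{equation}
u(\thc,h)\asymp h^{1/3},\qquad \Gamma(\thc,h)\geq r_h(\thc)\geq c_1h^{2/3}.
\label{eq:crit}
\end{equation}
By monotonicity in $\theta$, the ratio $u/h$ is therefore bounded as $h\searrow0$ if and only if $\theta>\thc$. Hence $\thc$ does not depend on the subsequence.

\vskip0.2cm
\noindent{\it The upper bound in} (ii).
Part (ii) follows once we show that $u\asymp\tau^{1/2}+h^{1/3}$ for $\theta<\thc$ and $0<h\leq1$. We may assume $\tau\leq c_1/2$. The remaining range then follows from monotonicity and $u\leq2$.

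Let $h_1=(2\tau/c_1)^{3/2}\leq1$. For $h_1\leq h\leq1$, (\ref{eq:f3}) and (\ref{eq:crit}) give
\[
r_h(\theta)\geq c_1h^{2/3}-\tau\geq\frac{c_1}2h^{2/3}.
\]
Thus $u\leq2h^{1/3}/c_1$ in this range. Since $u$ increases with $h$, there is $c_2=c_2(d)$ such that
\begin{equation}
u(\theta,h)\leq c_2\tau^{1/2}\qquad\mbox{for }h\leq h_1.
\label{eq:upper}
\end{equation}

\vskip0.2cm
\noindent{\it The lower bound in} (ii).
By (\ref{eq:crit}) and monotonicity, it remains to bound $u_*=\lim_{h\searrow0}u(\theta,h)$ from below by a multiple of $\tau^{1/2}$. By (\ref{eq:LRO}), $\limsup_Lq(\theta)\leq u_*^2$.

Choose $\eta_0=\eta_0(d)>0$ so that Lemma \ref{lem:key} gives $n_0-n_h\geq\Gamma/2$ in the homogeneous environment whenever $\kappa_h\leq3\eta_0$. We take $\eps_0\leq\eta_0$. Set $h=\lambda^3\tau^{3/2}$, where $\lambda=\lambda(d)>0$ is so small that $h\leq h_1$ and $\lambda<c_1/(16c_2)$. We claim that
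\begin{equation}
u_*^2\,\chi_h(\theta)>\eta_0.
\label{eq:claim}
\end{equation}

Suppose not. Then $\kappa_h\leq3\eta_0$ at $\theta$ for all large $L$. Both $q$ and $\chi_h$ are nonincreasing in $\theta$, so the same bound holds throughout $[\theta,\thc]$. Consider the finite-volume free energy difference
\[
\Phi(\theta)=\frac1{N|\Lambda|}\log\frac{Z_h}{Z_0}=2\int_0^hu(\theta,h')\,dh'.
\]
It satisfies $0\leq\Phi(\theta)\leq2hu(\theta,h)$ and $\Phi'=n_h-n_0$. Also, $\Gamma$ is nonincreasing in $\theta$, and $\thc-\theta=\theta\thc\tau\geq\tau/4$. Hence
\[
2hu(\theta,h)\geq\Phi(\theta)-\Phi(\thc)=\int_\theta^{\thc}(n_0-n_h)\,d\theta'\geq\frac\tau8\,\Gamma(\thc,h).
\]
Let $L\to\infty$ and use (\ref{eq:crit}) and (\ref{eq:upper}). We find $2c_2h\tau^{1/2}\geq c_1\tau h^{2/3}/8$, that is, $\lambda\geq c_1/(16c_2)$. This contradiction proves (\ref{eq:claim}).

Finally, (\ref{eq:claim}) and (\ref{eq:upper}) give
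\[
u_*^2>\frac{\eta_0h}{u(\theta,h)}\geq\frac{\eta_0\lambda^3}{c_2}\,\tau .
\]
This proves (ii). The three statements about exponents follow from $\Sigma=(U-m)/t$. The limit of $\Sigma/m$ exists by (\ref{eq:Sigma}). \qed

\subsection{Proof of Proposition \ref{prop:edge}}
\label{sec:edge}

For $t\geq\tc$, the ratio $\Sigma/m$ is unbounded as $m\searrow0$, so $\xL(t)=0$ by (\ref{eq:Sigma}). Assume now that $t<\tc$.

\vskip0.2cm
\noindent{\it The lower bound.}
We work in finite volume with an imaginary field $h=ib$, $b\geq0$, and use only environments in which every $N_x$ is an integer. Their normalized weights $\prod_x(1+s_x/\theta_x)^{N_x}$ form a compact family, since $\theta_x=\infty$ has the same effect as $N_x=0$. So there is a smallest $b_*>0$ for which some $Z_{ib_*}^\xi$ vanishes. Every zero of the averaged characteristic polynomial is at least $tb_*^2$.

For $b<b_*$, Lemma \ref{lem:BFS} and the identities (\ref{eq:cavity}), (\ref{eq:weight}) and (\ref{eq:v}) remain valid with the same proofs. The function
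\[
V(b)=\max_{\xi,z}\big|\av{s_z}_{ib}^\xi-\av{s_z}_0^\xi\big|
\]
is continuous on $[0,b_*)$, and $V(0)=0$. Put
\[
\zeta=\frac{r_0}3,\qquad V_0=\frac{\theta^2\zeta}{1+\theta\zeta}<\theta,
\qquad\mbox{so that}\qquad\frac1{\theta-V_0}-\frac1\theta=\zeta .
\]

There is $b<b_*$ with $V(b)=V_0$. Otherwise $V<V_0$ on $[0,b_*)$, and (\ref{eq:cavity}) gives $|Z_{ib}^\xi|\geq(\theta-V_0)|Z_{ib}^{\xi^z}|$ there. Iterating, we reach the Gaussian integral with all $N_x=0$, which never vanishes. Then no $Z_{ib_*}^\xi$ could vanish.

Fix such a $b$. By (\ref{eq:cavity}), $|n_{ib}^\xi(z)-n_0^\xi(z)|\leq\zeta$ for all $\xi$ and $z$. Hence
\[
|\cZ_{ib}^\xi(T)-\cZ_0^\xi(T)|\leq(e^{\zeta T}-1)\cZ_0^\xi(T).
\]
Repeated use of the Markov property and (\ref{eq:dom}) gives
\[
\cI_{x,0}^\xi\Big[\frac{T^j}{j!}\one(\omega_T=y)\Big]\leq C_0^{*(j+1)}(x,y),
\]
where the star denotes a matrix power. The row sums of this power equal $\chi_0^{j+1}$. For $j\geq1$, Fourier transformation and (\ref{eq:bubble}) bound its diagonal entries by $c\chi_0^{j-1}N\kappa_0$. Summing geometric series, we obtain
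\[
\int_0^\infty\bE_x|\cZ_{ib}^\xi(T)|\,dT\leq\frac1{r_0-\zeta},\qquad
|u_x^\xi|\leq\frac b{r_0-\zeta},\qquad
\frac1N\big|(C_{ib}^\xi-C_0^\xi)(z,z)\big|\leq c\kappa_0\zeta .
\]
Now (\ref{eq:v}) gives $V_0\leq b^2/(r_0-\zeta)^2+c\kappa_0\zeta$. Since $\zeta\leq cV_0$ and $t\theta=a$,
\[
tb_*^2\geq(1-c\kappa_0)\,t\,V_0\,(r_0-\zeta)^2
=(1-c\kappa_0)\,\frac4{27}\,\frac{a\,r_0^3}{\theta^{-1}+r_0/3}.
\]
Let $L\to\infty$ along the subsequence of Subsection \ref{sec:thm}. Then $\kappa_0\to\eps$ and (\ref{eq:r0}) holds. The limit of the last denominator is at most $\theta^{-1}+\tau=\thc^{-1}\leq1+c\eps$. This proves (i).

\vskip0.2cm
\noindent{\it The upper bound.}
Let $r=\lim_{m\searrow0}m/U$. By (\ref{eq:eos2}), $(1-c\eps)\tau\leq r\leq\tau$. For $w>0$, let $f(w)$ be the value of $rU/m$ at $m^2=tr^3w$. By (\ref{eq:Sigma}),
\[
f(w)=r+rt\int\frac{\rho_t(dx)}{x+tr^3w}=\int\frac{\mu(dy)}{1+wy},
\]
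where $\mu$ is a probability measure supported in $[0,tr^3/\xL(t)]$. At this mass $u^2=rwf(w)^2$. So (\ref{eq:eos2}) shows that, for fixed $w$,
\begin{equation}
f(w)+wf(w)^3\longrightarrow1\qquad\mbox{as }\eps,\tau\to0.
\label{eq:FC}
\end{equation}

Suppose that (ii) fails for some $\eta>0$. Then there is a sequence of models with $\eps,\tau\to0$ for which $\mu$ is supported in a fixed interval $[0,y_0]$ with $y_0<27/4$. The functions $f$ are analytic and locally uniformly bounded in $|w|<1/y_0$. By (\ref{eq:FC}), a subsequential limit is a solution of $f+wf^3=1$ which is analytic in this disc. But the Taylor series of such a solution is
\[
\sum_{j\geq0}\frac1{2j+1}\binom{3j}{j}(-w)^j,
\]
whose radius of convergence is $4/27<1/y_0$. This contradiction proves (ii). \qed

\subsection{Proofs of Propositions \ref{prop:density} and \ref{prop:MP}}
\label{sec:last}

By scaling we may take $a=1$. At $t=\tc$, Theorem \ref{thm:main} gives $\Sigma\asymp m^{1/3}$ for $m$ below a constant depending on $d$. Since $\rho_t([0,m^2])\leq2m\Sigma$, we have $\rho_t([0,x])\leq cx^{2/3}$ for all $x>0$. Using this bound and an integration by parts, we get for $R\geq1$
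\[
\Sigma\leq\frac{\rho_t([0,R^2m^2])}m+m\int_{x>R^2m^2}\frac{\rho_t(dx)}x
\leq\frac{\rho_t([0,R^2m^2])}m+cR^{-2/3}m^{1/3}.
\]
A large fixed $R$ gives the lower bound in Proposition \ref{prop:density} (i) for small $x$, and monotonicity extends it to $x\leq1$.

For $t>\tc$, (\ref{eq:Sigma}) says that $\int(w+x)^{-1}\rho_t(dx)\sim\Sigma(0+;t)\,w^{-1/2}$ as $w\searrow0$. By Karamata's Tauberian theorem for Stieltjes transforms \cite[Section 1.7]{BGT87}, this is equivalent to $\rho_t([0,x])\sim(2/\pi)\Sigma(0+;t)\sqrt x$. This proves Proposition \ref{prop:density} (ii). \qed

\vskip0.2cm
For Proposition \ref{prop:MP}, fix $h>0$. By (\ref{eq:XX}) and (\ref{eq:IR}),
\[
\av{|\psi_0-u|^2}_h\leq\frac{C_h(0,0)}N\leq c\eps+\frac{u}{hN|\Lambda|}.
\]
The function $X/(\theta+X^2+Y^2)$ is Lipschitz. So, in the limit $L\to\infty$, (\ref{eq:apriori}) gives
\[
u-h=\frac u{\theta+u^2}+O(\sqrt\eps),\qquad h\leq u\leq h+1.
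\]
As $\eps\to0$, $U=\sqrt t\,u$ therefore tends to the positive solution of (\ref{eq:MP}). Thus the Stieltjes transform of $\rho_t$ converges on the negative axis to that of the MP density, and weak convergence follows. \qed

\section{Concluding Remarks}
\label{sec:concl}

For the one-flavor band ensemble with $d\geq5$ and $NW^2$ large, we have shown that the exponents denoted in \cite{EK20} by
\[
\nu=3,\qquad\beta_2=\frac12,\qquad\gamma_2=\frac1\delta=\frac13,\qquad\gamma_3=\frac12
\]
are not changed by spatial fluctuations. They govern the condensate and the integrated distribution of Lee--Yang zeros at fixed $N$ and $W$. We have not treated the two remaining exponents $\beta_1$ and $\gamma_1$ of \cite{EK20}, which describe the density at the edge $\xL(t)>0$. After $\tc$, our bounds determine the amplitude of the condensate only up to constants.

Given $d\geq3$, the assumption $d\geq5$ enters only through the second bound in (\ref{eq:R}). For $d=3$, the dimension relevant to QCD at positive temperature, (\ref{eq:IR}) and $\widehat C_0\leq\chi_0$ replace that bound by $cW^{-3}\chi_0^{1/2}$. The error in Lemma \ref{lem:finite} is then small when $r_0\gg(NW^3)^{-2}$, which is the Ginzburg criterion. Closer to the critical point one expects the exponents of the three-dimensional XY model.

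With several flavors the field $\psi$ becomes a matrix, and the correlation inequalities used here are not available. It would also be interesting to study the smallest singular values of $K$ at $\tc$. For the ensemble without spatial structure and without flavors, their limiting statistics were found in \cite{KMW11}.

\end{document}
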